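# Collinear Anchors: When Generative Adversarial Training Identifies a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

The GAT-GMM game of Farnia, Wang, Das and Jadbabaie learns a $k$-component Gaussian mixture model (GMM) with a softmax-based quadratic discriminator. The discriminator is regularized toward $k$ fixed vectors, which we call anchors, and its authors recommend anchors that separate the components. We determine which anchors make the true mixture the only global solution. For every $k$ and every dimension, with unknown weights, means and shared covariance, almost every mixture is identified if and only if the anchors are distinct and lie on a line. Random collinear anchors almost surely identify any given mixture with distinct means, however much its components overlap. In contrast, anchoring at the exact Bayes classifier of a well-separated, equal-weight mixture can create $k^{(2/3-o(1))k}$ false global solutions. For collinear anchors we also prove optimization and generalization guarantees.

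## 1 Introduction

A generative adversarial network (GAN) learns a distribution by making it indistinguishable from the data to a discriminator. Restricting the discriminator makes the game easier to solve, but it may let a wrong generator win. Gaussian mixtures are a natural class in which to study this tension exactly.

Farnia et al. [1] designed the GAT-GMM game for this class. Its discriminator is a quadratic form plus a difference of two log-sum-exp functions. To make the maximization concave, both are regularized toward fixed vectors $\mathbf d_1,\dots,\mathbf d_k$, the *anchors*. The recovery guarantees in [1] concern two symmetric, well-separated components. For general $k$, the advice is to pick anchors along which the components are well separated, and a four-component experiment uses top eigenvectors of the second moment matrix.

Which anchors actually make the game identify the mixture? One would expect the answer to involve how well they classify the data. We show that it is instead a geometric property of the anchors alone: they must be collinear. This requirement is invisible in the two-component benchmark, since any two points are collinear. Our contributions are:

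- A classification of the anchors that identify almost every shared-covariance GMM, for all $k$ and all dimensions.
- An equal-weight, well-separated GMM for which Bayes-optimal anchors give super-exponentially many false global solutions.
- An exact identifiability criterion for collinear anchors, with guarantees on stationary points and parameter estimation that need no minimum separation.

## 2 Related Work

**GANs for GMMs:** The closest work is [1], whose Theorems 3–5 treat two symmetric components under a signal-to-noise condition. Bai, Ma and Risteski [2] use a similar discriminator for identity covariance, without regularization toward anchors. Liu, Bousquet and Chaudhuri [3] develop the general principle that restricted discriminators enforce moment matching, of which our Proposition 1 is an instance.

**Moment Identifiability:** Lindsay [4] showed that $2k$ polynomial moments determine a univariate mixture with unknown common variance, and Wu and Yang [5] obtained optimal rates. Lindsay and Basak [6] recover a multivariate mixture by solving one projection and then linear equations. We borrow that plan, which also appears for two symmetric components in [1]. Agostini, Améndola and Ranestad [7] study identifiability from multivariate polynomial moments, and Bui [8] gives dimension-dependent rates for an unknown common covariance. Our moments are not polynomial, are dictated by the game, and are exactly as numerous as the parameters. An algebraic analogue of our classification is the theorem of Galuppi and Mella [9]: a general nonlinear form has a unique minimal decomposition into powers of linear forms only for binary forms of odd degree and in two sporadic cases.

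**Likelihood Landscapes and Zero Counting:** With fixed weights and three or more components, the likelihood can have bad local maxima [10]. The false solutions found here are global. Our univariate argument uses the classical methods of Chebyshev systems and variation diminishing [11, 12]. Balanov and Bendory [13] recently used these methods to prove global convergence of expectation-maximization (EM) for univariate mixtures with free weights and known variance.

## 3 Preliminaries

### 3.1 Gaussian Mixture Models

Fix $k\ge2$ and $d\ge1$. Let $\Theta$ be the set of parameters $\theta=(\pi,\mu_1,\dots,\mu_k,\Sigma)$ with positive weights summing to one, $\mu_j\in\mathbb R^d$ and $\Sigma\succ0$. Write

$$P_\theta=\sum_{j=1}^k\pi_j\,\mathcal N(\mu_j,\Sigma).$$

Then $\dim\Theta=N-1$, where $N=k(d+1)+d(d+1)/2$. The distribution $P_\theta$ determines $\Sigma$ and $\sum_j\pi_j\delta_{\mu_j}$ [14]. The closure $\overline\Theta$ also allows zero weights and singular covariances. We write $\bar x=(1,x)$.

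### 3.2 The GAT-GMM Game

The discriminator of [1] has parameters $\omega=(A,(b_i,c_i)_{i=1}^{2k})$ and is

$$D_\omega(x)=\tfrac12x^TAx+\log\frac{\sum_{i=1}^k\exp(b_i^Tx+c_i)}{\sum_{i=k+1}^{2k}\exp(b_i^Tx+c_i)}.$$

Fix anchors $\mathbf d_i\in\mathbb R^d$ and offsets $e_i\in\mathbb R$. Let $\omega_0$ be given by $A=0$ and $(b_i,c_i)=(b_{k+i},c_{k+i})=(\mathbf d_i,e_i)$, so that $D_{\omega_0}=0$. For a data distribution $P$, the generator minimizes

$$\mathcal L_P(\theta)=\sup_\omega\Big\{\mathbb E_PD_\omega-\mathbb E_{P_\theta}D_\omega-\frac\lambda2\|\omega-\omega_0\|^2\Big\}\ \ge\ 0. \tag{1}$$

Throughout we assume $\lambda\ge1+\mathbb E_P\|X\|^2$, which follows from the hypotheses of the convergence theorem [1, Theorem 2]. We call $P_\theta$ *identified* if every global minimizer $\theta'\in\overline\Theta$ of $\mathcal L_{P_\theta}$ satisfies $P_{\theta'}=P_\theta$.

The generator in [1] allows arbitrary weights, but their minimax problem holds the weights fixed. We treat the weights as unknown. Theorem 1(a) remains true for known weights, and Theorem 2 uses only uniform weights.

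## 4 A Classification of Identifying Anchors

The anchors define a soft classifier and a list of moments:

$$q_i(x)=\frac{\exp(\mathbf d_i^Tx+e_i)}{\sum_{l}\exp(\mathbf d_l^Tx+e_l)},\qquad M(P)=\Big(\mathbb E_P[XX^T],\ \big(\mathbb E_P[q_i(X)\bar X]\big)_{i=1}^k\Big).$$

The zeros of the loss depend only on these moments. All proofs are in the Appendix.

**Proposition 1.** *For any $P$ with finite second moments, $\mathcal L_P(\theta)=0$ if and only if $M(P_\theta)=M(P)$.*

Since $\sum_iq_i=1$, this is a system of $N-1$ equations in $N-1$ unknowns. Counting dimensions therefore cannot decide whether its solution is unique.

**Theorem 1.** *Let $k\ge2$ and $d\ge1$, and let the offsets be arbitrary.*

*(a) If $\mathbf d_1,\dots,\mathbf d_k$ are distinct and lie on an affine line, then $P_\theta$ is identified for Lebesgue-almost every $\theta\in\Theta$.*

*(b) For every other choice of anchors, there is a nonempty open set of $\theta\in\Theta$ for which $P_\theta$ is not identified.*

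To see the mechanism behind (b), picture three cells of the classifier meeting at a point. The softmax moments record the mass and centroid of each cell. These can be produced by one component inside each cell, or by one component on each of the three walls. The proof must also match second moments, which it does by using one component of dominant weight.

**Remark 1.** Theorem 1 is also a statement about EM. The responsibilities at an initialization $\theta^0$ are the functions $q_i$ with $\mathbf d_i=(\Sigma^0)^{-1}\mu_i^0$ and suitable offsets. The first population iterate is

$$\pi_i^1=\mathbb E q_i,\qquad\mu_i^1=\mathbb E[Xq_i]/\pi_i^1,\qquad\Sigma^1=\mathbb E[XX^T]-\sum_i\pi_i^1\mu_i^1(\mu_i^1)^T,$$

which is equivalent to $M(P)$. Hence *the first EM iterate determines almost every true mixture if and only if the initial means are distinct and collinear.*

## 5 Failure of Bayes-Optimal Anchors

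Failure is not confined to unbalanced mixtures or badly placed anchors. Let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d=k$ be a multiple of $3$, and let $R,\tau>0$ satisfy $C\log k\le R^2\le k/5$ and $\tau R\ge C\log k$. Take*

$$P=\frac1k\sum_{j=1}^k\mathcal N(Ru_j,I),\qquad\mathbf d_i=\tau u_i,\qquad e_i=0.$$

*Then there are at least*

$$\frac{k!}{6^{k/3}(k/3)!}=k^{(2/3-o(1))k}$$

*distinct equal-weight mixtures $P_\theta$, $\theta\in\Theta$, with $\mathcal L_P(\theta)=0$ and $\mathrm{TV}(P,P_\theta)\ge1-2e^{-R^2/100}$.*

The choice $\tau=R$ is allowed. It makes $q_i$ the exact posterior probability of component $i$, and the Bayes error is at most $ke^{-R^2/4}$. Each false solution centers all of its components on decision boundaries, and the optimal discriminator against it is identically zero.

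## 6 Theoretical Guarantees for Collinear Anchors

In this section $\mathbf d_i=\mathbf d_0+a_iv$, with $\|v\|=1$ and distinct scalars $a_i$. Then $q_i$ is a function of $t=v^Tx$, which we write as $q_i(t)$. Given $\theta$, put $t_j=v^T\mu_j$ and $\sigma^2=v^T\Sigma v$. For a function $h$ on $\mathbb R$ and $Z\sim\mathcal N(0,1)$, define

$$\tilde h(t)=\mathbb E\,h(t+\sigma Z),\qquad\Psi(h)=\Big(\tilde h(t_1),\dots,\tilde h(t_k),\ \sum_j\pi_j\tilde h'(t_j)\Big)^T.$$

**Condition R.** *The vectors $\Psi(h)$, for $h\in\{t,q_1,\dots,q_k\}$, form a basis of $\mathbb R^{k+1}$.*

This rank condition forces the $t_j$ to be distinct, but places no lower bound on their separation.

**Theorem 3.** *If $d=1$, every $P_\theta$ is identified. If $d\ge2$ and $\theta\in\Theta$, then $P_\theta$ is identified if and only if Condition R holds. Moreover, Condition R holds*

*(i) for almost every $\theta$, for each fixed $(v,a,e)$;*

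*(ii) for almost every $(v,a,e)$, for each fixed $\theta\in\Theta$ with distinct means.*

In particular, the mixture of Theorem 2 is almost surely identified by random collinear anchors drawn without looking at the data. Next we exclude false stationary points away from the degenerate set.

**Theorem 4.** *Let $P=P_{\theta^*}$, and suppose Condition R holds at $\theta^*$ and on a compact set $K\subset\Theta$. There are $\lambda_0,c>0$ such that, for all $\lambda\ge\lambda_0$ and $\theta\in K$,*

$$\|\nabla\mathcal L_P(\theta)\|^2\ge\frac c\lambda\,\mathcal L_P(\theta).$$

*Consequently every stationary point in $K$ represents $P$.*

The set $K$ need not be near $\theta^*$. We do not claim that gradient trajectories remain in it. Finally, the empirical game recovers the parameters.

**Theorem 5.** *Let $\theta$ satisfy Condition R, $\|\mu_j\|\le B$ and $B^{-1}I\preceq\Sigma\preceq BI$. There is a constant $C$, depending only on $B$, $(a_i,e_i)_{i\le k}$ and the law of $v^TX$, with the following property. Let $\widehat P$ be the empirical distribution of $n\ge C(d+\log(1/\delta))$ independent samples from $P_\theta$. With probability at least $1-\delta$, the loss $\mathcal L_{\widehat P}$ has a unique global minimizer $\hat\theta$ up to relabeling, and after relabeling*

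$$\max_j|\hat\pi_j-\pi_j|+\max_j\|\hat\mu_j-\mu_j\|+\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\sqrt{\frac{d+\log(1/\delta)}n}.$$

The constant deteriorates as the projected means approach one another. Separation along $v$ therefore still matters for accuracy.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\Phi(\theta,\omega)=\mathbb E_PD_\omega-\mathbb E_{P_\theta}D_\omega$. Then $\Phi(\theta,\omega_0)=0$. The entries of $r(\theta)=\nabla_\omega\Phi(\theta,\omega_0)$ are the differences, between $P$ and $P_\theta$, of $\frac12\mathbb E[XX^T]$ and $\pm\mathbb E[q_i\bar X]$. Thus $r=0$ exactly when the moments match. If $\mathcal L_P(\theta)=0$, then $\omega_0$ is a maximizer in (1), so $r=0$.

The Hessian of each expected log-sum-exp in its own parameters lies between $0$ and $(1+\mathbb E\|X\|^2)I$. The two log-sum-exp terms have disjoint parameters, and $\Phi$ is linear in $A$. Hence

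$$\|\nabla_\omega^2\Phi\|_{\rm op}\le1+\max\big\{\mathbb E_P\|X\|^2,\ \mathbb E_{P_\theta}\|X\|^2\big\}. \tag{2}$$

If the moments match, the right side is at most $\lambda$. The objective in (1) is then concave with zero gradient at $\omega_0$, so its supremum is $0$. ∎

### A.2 Proof of Theorem 1

Part (a) is contained in Theorem 3, which is proved independently below. We prove (b).

Suppose first that $\mathbf d_i=\mathbf d_l$ for some $i\ne l$. Then $q_i/q_l$ is constant, so $\theta\mapsto M(P_\theta)$ has rank below $N-1$ everywhere. Among parameters with distinct means, take the open set where this rank is maximal. By the constant rank theorem, each of its points lies on a curve along which $M$ is constant. Only finitely many points of that curve represent the given distribution, so Proposition 1 gives (b).

From now on the anchors are distinct and not collinear, so $k\ge3$ and $d\ge2$. For smooth functions $g_1,\dots,g_m$ on $\mathbb R^d$, define a map between spaces of dimension $m(d+1)$ by

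$$F[g_1,\dots,g_m](w,x)=\Big(\sum_{j=1}^mw_j\,g_i(x_j)\,\bar x_j\Big)_{i=1}^m,\qquad w_j>0,\ x_j\in\mathbb R^d.$$

A point is *regular* if the derivative there is invertible. A *collision* is a pair of regular points with the same image and different measures $\sum_jw_j\delta_{x_j}$. We use three facts.

**(F1)** Collisions are preserved by affine changes of $x$, by invertible linear recombinations of the $g_i$, and by multiplying all $g_i$ by one smooth positive function, which can be absorbed into the weights.

**(F2)** If $F_R\to F$ in $C^1$ near a regular point $p$ of $F$, then for large $R$ there are regular points $p_R\to p$ of $F_R$ with $F_R(p_R)=F(p)$. Indeed, $p'\mapsto p'-DF(p)^{-1}(F_R(p')-F(p))$ is eventually a contraction of any sufficiently small closed ball around $p$.

**(F3)** A non-collinear set of $m\ge4$ points has an extreme point whose removal leaves it non-collinear. For if removing one extreme point leaves a collinear set, that set has at least three points, and any other extreme point works.

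**Lemma 1.** *If $\mathbf d_1,\dots,\mathbf d_m$ are distinct and not collinear, then $F[e^{\mathbf d_1^Tx},\dots,e^{\mathbf d_m^Tx}]$ has a collision.*

*Proof.* Let $m=3$. By (F1) we may take $x=(z,y)$, with $z$ in the plane $\{z\in\mathbb R^3:\sum_i z_i=0\}$ and $y\in\mathbb R^{d-2}$, and $g_i=e^{z_i}/\sum_le^{z_l}$. Let $n_i$ be the $i$th basis vector of $\mathbb R^3$ minus $\frac13\mathbf 1$. Any two of the $n_i$ form a basis of the plane, and $n_1+n_2+n_3=0$. Write the atoms as $(z^j,y^j)$, and divide the $z$-outputs of $F$ by $R$. We parametrize this rescaled map in two ways.

*Atoms inside the cells.* Put $z^j=R\zeta_j$ with $\zeta_j$ near $n_j$. As $R\to\infty$, the map converges in $C^1$ to $(w_i,w_i\zeta_i,w_iy^i)_i$. At $w_i=1$, $\zeta_i=n_i$, $y^i=0$, this limit is regular with value $(1,n_i,0)_i$.

*Atoms on the walls.* Put $z^j=-Rr_jn_j+s_j(n_{j+1}-n_{j-1})$, with indices modulo $3$ and $r_j$ near $2$. At this atom $g_j\to0$ and $w_jg_{j\pm1}\to\rho_{j\pm1,j}:=w_je^{\pm s_j}/(2\cosh s_j)$. The six numbers $\rho_{ij}$, $i\ne j$, are smooth coordinates replacing $(w,s)$. The map converges locally in $C^1$ to

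$$\Big(\sum_{j\ne i}\rho_{ij},\ \ -\sum_{j\ne i}\rho_{ij}r_jn_j,\ \ \sum_{j\ne i}\rho_{ij}y^j\Big)_{i=1}^3.$$

At $\rho_{ij}=\frac12$, $r_j=2$, $y^j=0$, its value is again $(1,n_i,0)_i$. This point is regular, because the limit has a smooth local left inverse. The middle outputs determine the six products $\rho_{ij}r_j$. The first outputs then give a linear system for the $1/r_j$ whose matrix is near the invertible matrix $\mathbf 1\mathbf 1^T-I$. The last outputs determine the $y^j$ in the same way.

Applying (F2) to both parametrizations gives a collision. The measures differ because $z^j/R$ tends to $n_j$ in one case and to $-2n_j$ in the other.

For $m\ge4$ we use induction. By (F3), relabel so that $\mathbf d_1,\dots,\mathbf d_{m-1}$ are not collinear and some $u$ satisfies $u^T(\mathbf d_m-\mathbf d_i)>0$ for all $i<m$. Put

$$x_m=Ru+\xi,\qquad w_m=R^2w_0e^{-\mathbf d_m^Tx_m}.$$

Replace the last output block $(I_0,I_1)\in\mathbb R\times\mathbb R^d$ by $R^{-2}(I_0,\ I_1-RI_0u)$. The old atoms contribute $O(1/R)$ to this block, and the new atom contributes an exponentially small amount to the other blocks. Both estimates hold locally in $C^1$. The limit is thus the product of the map for $m-1$ anchors with $(w_0,\xi)\mapsto(w_0,w_0\xi)$. Apply (F2) at the two points of the old collision, with $(w_0,\xi)=(1,0)$. The resulting measures differ on a fixed ball, which the new atom leaves as $R\to\infty$. ∎

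The case $k=3$ needs a separate construction.

**Lemma 2.** *Write $x=(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $h(x)=t+e^y(t\cosh t-\sinh t)$. Then $F[1,h]$ has a collision.*

*Proof.* Let $\psi(t)=e^{-2t}(t\cosh t-\sinh t)$. The function $\psi(t)/t$ is positive for $t\ne0$. It tends to $0$ at $0$ and at $+\infty$, and to $\infty$ at $-\infty$. If $\epsilon>0$ is a small regular value of it, then $\psi(t)-\epsilon t$ has at least four zeros, all simple. Take four consecutive ones, $t_1<\dots<t_4$. The numbers $\Delta_i=\psi'(t_i)-\epsilon$ alternate in sign.

Choose $\gamma>0$ with all $\gamma|\Delta_i|<1$, and set $y'=y+2t-\log\gamma$. On the line $y'=0$, $z=0$, the function $h$ equals $h_0(t)=t+\gamma\psi(t)$. With $\kappa=1+\gamma\epsilon$,

$$h_0(t_i)=\kappa t_i,\qquad h_0'(t_i)=\kappa+\gamma\Delta_i>0.$$

Place atoms on this line at the $t_i$, with weights $w_i=\prod_{l\ne i}|t_i-t_l|^{-1}$. A third divided difference annihilates quadratics, so $\sum_i(-1)^iw_it_i^p=0$ for $p=0,1,2$. The atoms $\{1,3\}$ and $\{2,4\}$ therefore have the same image under $F[1,h]$.

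It remains to check regularity at $(i,l)=(1,3)$ and $(2,4)$. The derivative is block triangular, since the $(y',z)$-outputs vanish while the atoms stay on the line. Their derivative in $(y',z)$ is invertible because $h_0(t_i)\ne h_0(t_l)$. For the other block, put $\phi=(1,t,h_0,th_0)$. Up to sign and positive weights, its determinant is

$$\det[\phi(t_i),\phi'(t_i),\phi(t_l),\phi'(t_l)]=(h_0(t_l)-h_0(t_i))^2-(t_l-t_i)^2h_0'(t_i)h_0'(t_l).$$

This equals $(t_l-t_i)^2\big(\kappa^2-h_0'(t_i)h_0'(t_l)\big)$. It is nonzero because the two derivatives are positive and lie strictly on the same side of $\kappa$. ∎

The next lemma adds one heavy component, which absorbs the second moment constraint.

**Lemma 3.** *Let $g_1,\dots,g_{k-1}$ be smooth with bounded gradients. Suppose that*

1. *each $q_i$ is a linear combination of the $g_l$ plus an affine function;*
2. *for some $u$ and $C$, we have $|g_i(Ru+R^{-5}x)|\le CR^{-15}e^{C\|x\|}$ for all $i$, $x$ and $R\ge1$;*
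3. *$F=F[g_1,\dots,g_{k-1}]$ has a collision.*

*Then the conclusion of Theorem 1(b) holds.*

*Proof.* Consider the unnormalized mixture

$$Q=\Big(\sum_{j<k}w_j\delta_{x_j}+R^{13}w_0\,\delta_{Ru+R^{-5}\xi}\Big)*\mathcal N(0,R^{-10}S).$$

With $\hat x=R^5(x-Ru)$, define a map between $N$-dimensional spaces by

$$F_R(w,x,w_0,\xi,S)=\Big(\Big(\int g_i\bar x\,dQ\Big)_{i<k},\ \ R^{-13}\int(1,\hat x,\hat x\hat x^T)\,dQ\Big).$$

The first $k-1$ components contribute $F(w,x)+o(1)$ to the first block. They contribute $O(R^{-13}R^{12})$ to the second. The heavy component contributes exactly $w_0(1,\xi,\xi\xi^T+S)$ to the second block. Its contribution to the first is

$$R^{13}w_0\int g_i(Ru+R^{-5}x)\,(1,\ Ru+R^{-5}x)\,\mathcal N(\xi,S)(dx)=O(1/R)$$

by hypothesis 2. These estimates hold locally in $C^1$; in the last one, derivatives in $(\xi,S)$ fall on the Gaussian density. Hence

$$F_R\to\big(F(w,x),\ w_0,\ w_0\xi,\ w_0(\xi\xi^T+S)\big).$$

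Apply (F2) at the two points of the collision, with $(w_0,\xi,S)=(1,0,I)$, and fix a large $R$. We obtain two regular points of $F_R$ with the same image and different mixing measures. By the inverse function theorem, every point near the first has a partner near the second with the same image and a different mixing measure.

By hypothesis 1, $F_R$ determines the total mass of $Q$ and the integrals of $xx^T$ and $q_i\bar x$. Normalizing the mass is an open map onto $\Theta$, so Proposition 1 finishes the proof. ∎

We now verify the hypotheses of Lemma 3. Write $\ell_i(x)=\mathbf d_i^Tx+e_i$.

*Case $k\ge4$.* By (F3), relabel so that $\mathbf d_1,\dots,\mathbf d_{k-1}$ are not collinear and some $u$ satisfies $u^T(\mathbf d_k-\mathbf d_i)>0$ for all $i<k$. Take $g_i=q_i$. Hypothesis 1 follows from $\sum_i q_i=1$, hypothesis 2 from $q_i\le e^{\ell_i-\ell_k}$, and hypothesis 3 from Lemma 1 and (F1).

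*Case $k=3$.* The mixture family and equality of the moments $M$ are invariant under affine changes of coordinates. Use coordinates $(t,y,z)$ with $t=(\ell_1-\ell_2)/2$ and $y=(\ell_1+\ell_2)/2-\ell_3+\log2$. Then

$$q_3=(1+e^y\cosh t)^{-1},\qquad q_1-q_2=(1-q_3)\tanh t.$$

Take $g_1=q_3$ and $g_2=t-(q_1-q_2)$, so that hypothesis 1 holds. We have $g_1\le e^{-y}$ and $|g_2|\le|t|^3/3+e^{-y}$, which gives hypothesis 2 with $u=(0,1,0)$. Finally, $g_2/g_1$ is the function $h$ of Lemma 2, so hypothesis 3 follows from (F1). ∎

### A.3 Proof of Theorem 2

Fix a partition of $\{1,\dots,k\}$ into triples, and let $T(j)$ be the triple containing $j$. Write $I=\Pi_0+\Pi_1+\Pi_2$, where the three orthogonal projections are onto:

- the constant vectors ($\Pi_0$);
- the vectors that are constant on each triple and have total sum zero ($\Pi_1$);
- the vectors that sum to zero on each triple ($\Pi_2$).

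For $(\alpha,\beta)$ in the square $|\alpha-1|\le\frac14$, $|\beta-2|\le\frac14$, define

$$W=\Pi_0+\alpha\Pi_1-\beta\Pi_2,\qquad\mu_j=RWu_j,\qquad\Sigma=I+\frac{R^2}k(I-W^2),$$

and let $Q=\frac1k\sum_j\mathcal N(\mu_j,\Sigma)$. Since $R^2\le k/5$, we have $\frac3{16}I\preceq\Sigma\preceq2I$.

**Reduction to two equations.** Both $P$ and $Q$ have second moment matrix $(1+R^2/k)I$. Both are invariant under the permutations that preserve the partition, and $q$ is equivariant under them. So, under either distribution, $\mathbb Eq_i=1/k$, and $\mathbb E[X_lq_i]$ depends only on whether $l=i$, $l\in T(i)\setminus\{i\}$, or $l\notin T(i)$.

Thus $\mathbb E[Xq^T]$ is a linear combination of $\Pi_0,\Pi_1,\Pi_2$, and it is determined by the numbers

$$s_a=R^{-1}\,\mathbb E[q(X)^T\Pi_aX],\qquad a=0,1,2.$$

Since $q^T\Pi_0X=\mathbf 1^TX/k$, we have $s_0=1/k$ under both distributions. It remains to match $s_1$ and $s_2$.

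**Solving the equations.** Explicitly,

$$\frac{\mu_j}R=\frac{1-\alpha}k\mathbf 1+\frac{\alpha+\beta}3\mathbf 1_{T(j)}-\beta u_j. \tag{3}$$

The largest coordinates of $\mu_j$ are the two in $T(j)\setminus\{j\}$, and they exceed all others by at least $5R/6$. For the mean $Ru_j$ of $P$, coordinate $j$ exceeds all others by $R$.

Consider a component $X=\mu+\xi$ of either mixture. The entropy of $q(x)$ equals $\log\sum_ie^{\tau x_i}-\tau q(x)^Tx$ and is at most $\log k$. Hence $\max_ix_i-q(x)^Tx\le(\log k)/\tau$, and so

$$\max_i\mu_i-q(X)^T\mu\le\frac{\log k}\tau+2\|\xi\|_\infty,$$

where the maximum runs over the coordinates of $\mu$. Also $\mathbb E\|\xi\|_\infty\le2\sqrt{\log2k}$. The expected mass that $q(X)$ puts outside the largest coordinates of $\mu$ is therefore $O(C^{-1/2})$, with an absolute implied constant.

We have $\|\Pi_a\xi\|_\infty\le2\|\xi\|_\infty$ and $\|\Pi_a\mu\|_\infty\le3R$. Up to $O(C^{-1/2})$, then, $s_a$ is the value of $\Pi_a\mu/R$ on the largest coordinates of $\mu$. Using $\Pi_1u_j=\frac13\mathbf 1_{T(j)}-\frac1k\mathbf 1$ and $\Pi_2u_j=u_j-\frac13\mathbf 1_{T(j)}$, we obtain, uniformly on the square,

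$$s_1(Q)-s_1(P)=(\alpha-1)\Big(\frac13-\frac1k\Big)+O(C^{-1/2}),\qquad s_2(Q)-s_2(P)=\frac{\beta-2}3+O(C^{-1/2}).$$

Take $C$ large, which forces $k\ge6$. The first function has opposite signs on the two sides $\alpha=1\pm\frac14$, and the second has opposite signs on the sides $\beta=2\pm\frac14$. Both are continuous, so the Poincaré–Miranda theorem gives a common zero. There $M(Q)=M(P)$, and the loss vanishes by Proposition 1.

**Distance and count.** Let $E=\{x:\min_ix_i<-R/2\}$. Then $P(E)\le ke^{-R^2/8}\le e^{-R^2/100}$ for $C\ge9$. By (3), coordinate $j$ of $\mu_j$ is at most $-0.7R$. Its noise variance is at most $2$, so $Q(E)\ge1-e^{-R^2/100}$. This proves the total variation bound.

The pairs of largest coordinates of the means of $Q$ determine the partition. Different partitions thus give different mixtures, and there are $k!/(6^{k/3}(k/3)!)$ partitions. ∎

### A.4 Proof of Theorem 3

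Let $V$ be the span of the univariate functions $t^2$, $q_i(t)$ and $tq_i(t)$. It contains $1$ and $t$.

**Lemma 4.** *We have $\dim V=2k+1$. For nonzero $f\in V$ and any $\sigma\ge0$, the function $\tilde f$ has at most $2k$ real zeros, counted with multiplicity.*

*Proof.* By Rolle's theorem, applying $\partial-r=e^{rt}\partial e^{-rt}$ lowers the number of zeros by at most one. Let $f=ct^2+\sum_i(\alpha_i+\beta_it)q_i$, with coefficients not all zero. It has the same zeros as

$$g(t)=\sum_i(ct^2+\beta_it+\alpha_i)e^{a_it+e_i}.$$

If $c\ne0$, then

$$\prod_l(\partial-a_l)^2g=2c\sum_i\prod_{l\ne i}(a_i-a_l)^2e^{a_it+e_i}$$

has no zeros. If $c=0$, choose $i$ with $(\alpha_i,\beta_i)\ne0$. Then $\prod_{l\ne i}(\partial-a_l)^2g$ is $e^{a_it}$ times a nonzero polynomial of degree at most one. In both cases $f$ has at most $2k$ zeros. This also proves the dimension claim.

For $\sigma>0$, let $r_1,\dots,r_m$ be the points where $f$ changes sign, so $m\le2k$. Then

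$$\prod_{l=1}^m(\sigma^2\partial-r_l)\big[e^{t^2/(2\sigma^2)}\tilde f(t)\big]=\int f(x)\prod_{l=1}^m(x-r_l)\,e^{tx/\sigma^2}\,\mathcal N(0,\sigma^2)(dx).$$

The integrand has one sign and is nonzero almost everywhere, so the right side never vanishes. Thus $\tilde f$ has at most $m$ zeros. ∎

**Lemma 5.** *Two univariate mixtures with parameters in $\overline\Theta$ and equal expectations on $V$ have the same variance parameter and mixing measure. The map $(\pi,t_1,\dots,t_k,\sigma^2)\mapsto(\mathbb Ef)_{f\in V}$ has injective derivative at every point of $\Theta$ with distinct $t_j$.*

*Proof.* Write the mixtures as $\nu*\mathcal N(0,\sigma^2)$ and $\nu'*\mathcal N(0,\sigma'^2)$, with $\sigma\le\sigma'$. Choose $k$ distinct points $t_j$ containing the support of $\nu$. Since $\dim V=2k+1$, some nonzero $f\in V$ has $\tilde f(t_j)=\tilde f'(t_j)=0$ for all $j$. By Lemma 4, these zeros are exactly double and there are no others. After a change of sign, $\tilde f>0$ elsewhere. Equality of the expectations of $f$ gives

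$$0=\int\tilde f\,d\nu=\int\tilde f\ d\big(\nu'*\mathcal N(0,\sigma'^2-\sigma^2)\big).$$

Hence $\sigma'=\sigma$, and $\nu'$ is supported on the $t_j$. By Lemma 4, evaluating $\tilde f$ at any $2k+1$ distinct points is a bijection $V\to\mathbb R^{2k+1}$. The values $\tilde f(t_j)$ can thus be prescribed freely, and $\nu=\nu'$.

There are $2k$ parameters, and $V$ modulo constants has dimension $2k$. If the derivative were not injective, some nonconstant $f\in V$ would make $\sum_j\pi_j\tilde f(t_j)$ stationary in all parameters. After subtracting a constant from $f$, and using $\partial_{\sigma^2}\tilde f=\frac12\tilde f''$, this says

$$\tilde f(t_j)=\tilde f'(t_j)=0\ \text{ for all }j,\qquad\sum_j\pi_j\tilde f''(t_j)=0.$$

As above, the first conditions force all $\tilde f''(t_j)$ to have the same strict sign, which contradicts the last. ∎

This proves the case $d=1$.

**The criterion.** Write $X=(T,Y)$ in orthonormal coordinates with $T=v^TX$. Let $\mu_j=(t_j,y_j)$ and $s=\Sigma_{YT}$. By Gaussian integration by parts, $M(P_\theta)$ consists of the three blocks

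$$\mathbb Ef(T),\qquad f\in V, \tag{4}$$

$$\mathbb E[Yh(T)]=[\,\pi_1y_1,\dots,\pi_ky_k,\ s\,]\,\Psi(h),\qquad h\in\{t,q_1,\dots,q_k\}, \tag{5}$$

$$\mathbb E[YY^T]=\Sigma_{YY}+\sum_j\pi_jy_jy_j^T. \tag{6}$$

Suppose Condition R holds, so the $t_j$ are distinct. By Lemma 5, any competitor matching (4) has the same $\pi_j$, $t_j$ and $\sigma$ after relabeling. Then (5) determines the $y_j$ and $s$, and (6) determines $\Sigma_{YY}$. So $P_\theta$ is identified. The same triangular structure, with the second part of Lemma 5, shows that

$$\theta\mapsto M(P_\theta)\ \text{ has injective derivative wherever Condition R holds.} \tag{7}$$

Suppose instead that Condition R fails and $d\ge2$. Take $\zeta\ne0$ orthogonal to all $\Psi(h)$ in (5). Add $\epsilon\zeta^T$ to the first row of the matrix in (5), and adjust $\Sigma_{YY}$ to preserve (6). For small $\epsilon$, this gives infinitely many parameters in $\Theta$ with the same weights and moments. Only finitely many of them represent $P_\theta$, so it is not identified.

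**Claim (i).** The determinant in Condition R is real-analytic on the connected set $\Theta$ and continuous on $\overline\Theta$. It suffices to find one point of $\overline\Theta$ where it is nonzero. At $\sigma=0$ and $\pi=(1,0,\dots,0)$, we have $\Psi(h)=(h(t_1),\dots,h(t_k),h'(t_1))^T$.

The space $H=\mathrm{span}\{t,q_1,\dots,q_k\}$ has dimension $k+1$ by Lemma 4. The functionals $h(t_1)$ and $h'(t_1)$ are independent on $H$, since $1,t\in H$. Point evaluations span the dual of $H$, so suitable $t_2,\dots,t_k$ complete these two functionals to a basis.

**Claim (ii).** For almost every $v$ the $t_j$ are distinct. Fix such a $v$. After relabeling the anchors, it suffices to consider the connected region $a_1<\dots<a_k$, $e\in\mathbb R^k$.

The determinant is analytic in $(a,e)$ on this region. Indeed, for complex parameters near a given real point, $q_i(t)$ is holomorphic in the parameters and bounded uniformly over real $t$. This holds by continuity for bounded $t$, and because one exponential dominates the denominator for large $|t|$. Again, one nonzero value suffices.

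The coordinates of $\Psi(h)$ are the integrals of $h$ against $\varphi_1,\dots,\varphi_k$ and $-\sum_j\pi_j\varphi_j'$, where $\varphi_j$ is the density of $\mathcal N(t_j,\sigma^2)$. These functions are linearly independent, because the functions $e^{tt_j/\sigma^2}$ and $te^{tt_j/\sigma^2}$ are. Hence the vectors $\Psi(\mathbf 1_{t>c})$, $c\in\mathbb R$, span $\mathbb R^{k+1}$. Choose $c_1<\dots<c_{k-1}$ so that they complete the independent pair $\Psi(1),\Psi(t)$ to a basis.

Take $a_i=\rho i$ and $e_i=-\rho\sum_{l<i}c_l$. As $\rho\to\infty$, the $q_i$ converge boundedly almost everywhere to the indicators of the $k$ intervals cut out by the $c_l$. The determinant therefore has a nonzero limit. Fubini's theorem finishes the proof. ∎

### A.5 Proof of Theorem 4

Use $\Phi$ and $r$ from A.1. By (2), there is an $\eta$ with $\|\nabla_\omega^2\Phi\|_{\rm op}\le\eta$ for all $\omega$ and all $\theta$ near $K$. For $\lambda\ge2\eta$, problem (1) has a unique maximizer $\omega_0+\Delta$, and $\lambda\Delta=\nabla_\omega\Phi(\theta,\omega_0+\Delta)$. It follows that

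$$\|\lambda\Delta-r\|\le\eta\|\Delta\|,\qquad\|\Delta\|\le\frac{2\|r\|}\lambda,\qquad\mathcal L_P\le r^T\Delta-\frac\lambda4\|\Delta\|^2\le\frac{\|r\|^2}\lambda.$$

The function $\Phi$ is smooth, $\Phi(\cdot,\omega_0)=0$, and $r$ is bounded on $K$. Danskin's theorem and a Taylor expansion give, uniformly on $K$,

$$\nabla\mathcal L_P=\nabla_\theta\Phi(\theta,\omega_0+\Delta)=(Dr)^T\Delta+O(\|\Delta\|^2)=\lambda^{-1}(Dr)^Tr+O(\lambda^{-2}\|r\|).$$

The vector $r$ is an injective linear image of $M(P)-M(P_\theta)$, so it takes values in a fixed linear space of dimension $N-1$. By (7), $Dr$ maps onto that space. Compactness gives $\|(Dr)^Tr\|\ge c_1\|r\|$ on $K$ for some $c_1>0$. For large $\lambda$, therefore,

$$\|\nabla\mathcal L_P\|^2\ge\frac{c_1^2\|r\|^2}{4\lambda^2}\ge\frac{c_1^2}{4\lambda}\mathcal L_P.$$

A stationary point in $K$ thus has zero loss, and it represents $P$ by Theorem 3. ∎

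### A.6 Proof of Theorem 5

Let $\epsilon=\sqrt{(d+\log(1/\delta))/n}$, which is small when $C$ is large. Implied constants have the dependence stated in the theorem.

All unit projections of $X$ and of $q_i(X)\bar X$ have sub-Gaussian norm $O(1)$, since $0\le q_i\le1$. For such vectors, the Hoeffding and Bernstein inequalities on a net of the sphere bound the error of the sample mean and sample second moment by $O(\epsilon)$ [15, Chapter 4]. So, with probability at least $1-\delta$,

$$\|\widehat{\mathbb E}XX^T-\mathbb EXX^T\|_{\rm op}+\max_i\|\widehat{\mathbb E}[q_i\bar X]-\mathbb E[q_i\bar X]\|=O(\epsilon).$$

On this event we solve the empirical versions of (4)–(6) in order. By Lemma 5 and the inverse function theorem, (4) has a solution $(\hat\pi,\hat t,\hat\sigma^2)$ within $O(\epsilon)$ of the truth.

The $(k+1)\times(k+1)$ coefficient matrix of (5) is then within $O(\epsilon)$ of a fixed invertible matrix. The vectors $\mathbb E[Yh(T)]$ have norm $O(1)$, and their empirical versions differ from them by $O(\epsilon)$. Solving (5) gives $\hat y_j$ and $\hat s$ with Euclidean error $O(\epsilon)$.

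Solving (6) gives

$$\widehat\Sigma=\widehat{\mathbb E}XX^T-\sum_j\hat\pi_j\hat\mu_j\hat\mu_j^T.$$

This matrix is within $O(\epsilon)$ of $\Sigma$ in operator norm, so it is positive definite.

Thus $\hat\theta\in\Theta$ and $M(P_{\hat\theta})=M(\widehat P)$. By Proposition 1 the minimum of the empirical loss is zero, and every minimizer has these same moments. Condition R holds at $\hat\theta$, so the argument following (6) shows that every minimizer is a relabeling of $\hat\theta$. ∎
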